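# Exact Sector Bound and Quantizer Design for Jointly Homogeneous Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Polyakov, Zheng and Nagahara state that a stable homogeneous closed loop keeps its finite-time, exponential or nearly fixed-time stability if the state is quantized with a sufficiently small relative error. This paper makes that result exact. We show that homogeneity of the closed loop is not enough, and we identify the missing continuity condition. For systems that are jointly homogeneous in the state and its measurement, we characterize a threshold $\epsilon^*$: all countably valued quantizers with relative error at most $\epsilon$ are stabilizing if and only if $\epsilon<\epsilon^*$. If the plant is locally Lipschitz off the origin, the worst-case overshoot and decay rate are already determined by homogeneous quantizers with finitely many polyhedral pieces per scale. If the plant is $C^1$ off the origin with controllable linearizations, and the feedback is an open map, one such quantizer destroys stability in every sector wider than $\epsilon^*$. Finally, if the sector bound is dropped and sliding is allowed, a surjective homogeneous feedback with $m$ inputs needs at most $m+1$ seeds per scale. We find the least number that suffices for all plants.

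## I. Introduction

A static quantizer replaces the state by one of countably many seeds before it reaches the controller. The usual way to study the *stability* of the resulting loop is to keep only a sector bound on the error. For discrete-time linear systems with logarithmic quantizers [2], Fu and Xie [3] proved that this loses nothing as far as quadratic stabilization is concerned. For nonlinear systems, sector bounds serve as sufficient conditions (see, e.g., [4]).

Homogeneous systems are known to tolerate small perturbations that scale correctly [5], [6]. For linear plants under homogeneous feedback, a sector condition in the homogeneous norm was introduced in [7]. Zhou, Polyakov, Zheng and Nagahara [1] extended it to nonlinear plants and discrete dilations. Their main theorem states that if $\dot x=f(x)+g(x)u(x)$ is homogeneous and asymptotically stable, then $u(\mathfrak q(x))$ is stabilizing whenever

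$$\|\mathfrak q(x)-x\|_{\mathbf d}\le\epsilon\|x\|_{\mathbf d}\quad\forall x\tag{1}$$

for a sufficiently small $\epsilon$. *The admissible values of $\epsilon$ are not identified, and no converse is given.*

Exact thresholds are familiar for linear differential inclusions and stability radii [8], [9]. There they are related to periodic motions under time-varying perturbations [10], [11]. A quantizer is a much more restricted perturbation. It has no memory, it is piecewise constant and, if homogeneous, it must act in the same way at every scale.

A second concern is the *number of seeds*. Continuous-time systems can be stabilized by very coarse controls built from a control Lyapunov function [12], [13], or by simplex sliding modes [14]. Finite quantizers for homogeneous control of linear plants are designed in [15]. In [1] the feedback is prescribed, and stability is obtained by refining the quantizer.

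This paper addresses two questions. 1) *Exactly which sectors preserve stability?* 2) *How many seeds does a prescribed feedback need?* The contributions are as follows.

1) *The missing hypothesis.* The main theorem of [1] is false as stated (Example 1). It holds under a scale-uniform continuity condition on $(g,u)$. In dimension $n\ge2$, this condition is also necessary if the conclusion is to hold for every drift (Theorem 1).

2) *The exact sector bound.* For jointly homogeneous systems, "sufficiently small" is replaced by the necessary and sufficient condition $\epsilon<\epsilon^*$, with a variational formula for $\epsilon^*$ (Theorem 2, parts 1 and 2).

3) *Finite quantizers are the worst case.* For jointly homogeneous systems that are locally Lipschitz off the origin, a decay estimate shared by all polyhedral quantizers in an open sector holds for all quantizers in it, with the same constants. Under a controllability and openness assumption, every sector wider than $\epsilon^*$ contains a destabilizing polyhedral quantizer (Theorem 2, parts 3 and 4). The key step cuts a trajectory into pieces that do not meet their own dilates and realizes each piece by a static quantizer.

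4) *Seed sets without a sector bound.* For a surjective homogeneous feedback, we determine the least number of seeds per scale that suffices for all plants. It is at most $m+1$, whatever the state dimension, the dilation step and the stability margin (Theorem 3 and Corollary 1). These quantizers may produce sliding modes.

Section II recalls homogeneity, and Section III formulates the problem. Section IV introduces polyhedral quantizers. Sections V and VI treat small sectors and the exact threshold. Section VII is devoted to design and Section VIII to examples. The longer proofs are in the Appendix.

*Notations*: $X=\mathbb R^n\setminus\{0\}$; $|\cdot|$ is the Euclidean norm; $\|x\|=\sqrt{x^\top Px}$ with $P\succ0$; $\operatorname{co}$ is the convex hull; $\nabla V$ is a row vector. GAS means that the origin is Lyapunov stable and that all solutions are forward complete and tend to it.

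## II. Preliminaries on Homogeneity

Let $\mathbf d(s)=e^{sG}$, where $PG+G^\top P\succ0$. The canonical homogeneous norm is defined by $\|0\|_{\mathbf d}=0$ and $\|\mathbf d(-\ln\|x\|_{\mathbf d})x\|=1$. It is continuous, proper and smooth on $X$, and $\|\mathbf d(s)x\|_{\mathbf d}=e^s\|x\|_{\mathbf d}$ [16].

Fix $a>0$. The powers of $\mathfrak d=\mathbf d(a)$ form the discrete dilation of [1]. Put

$$\Omega=\{x:1\le\|x\|_{\mathbf d}<e^a\}.$$

The *rings* $\mathfrak d^k\Omega$, $k\in\mathbb Z$, partition $X$. A compact subset of $X$ is *small* if its dilates by the matrices $\mathfrak d^k$ are pairwise disjoint. Every point of $X$ has a small neighborhood.

A possibly set-valued field $\mathcal F$ is *homogeneous of degree $\mu$* if $\mathcal F(\mathfrak dx)=e^{\mu a}\mathfrak d\mathcal F(x)$. All inclusions below are upper semicontinuous with nonempty compact convex values. Their solutions exist locally, and any uniformly bounded sequence of solutions on a compact interval has a subsequence converging uniformly to a solution [17].

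Let $\mathcal V$ be the set of positive functions $V\in C^1(X)$ with $V(\mathfrak dx)=e^aV(x)$. For $V\in\mathcal V$, let $M_V$ be the ratio of the maximum to the minimum of $V(x)/\|x\|_{\mathbf d}$.

The next result is the converse theorem of [1], which adapts Rosier's construction [19]. We recall the argument.

**Proposition 1.** *If $\mathcal F$ is homogeneous and $\dot x\in\mathcal F(x)$ is GAS, there is $V\in\mathcal V$ with $\nabla V(x)z<0$ for all $x\in X$ and $z\in\mathcal F(x)$.*

*Proof.* By [18], a GAS inclusion has a smooth, proper, positive definite $V_0$ satisfying this inequality. Take a smooth nondecreasing $\phi$ that vanishes near $0$, is constant near $\infty$, and has $\phi'>0$ on $V_0(\overline\Omega)$. Set

$$V(x)=\sum_{k\in\mathbb Z}e^{-ka}\phi(V_0(\mathfrak d^kx)).$$

Locally this is a finite sum plus a convergent constant tail, so $V\in\mathcal V$. Since $\mathfrak d^kz\in e^{-\mu ka}\mathcal F(\mathfrak d^kx)$, every term of $\nabla V(x)z$ is nonpositive. The term with $\mathfrak d^kx\in\Omega$ is negative. ∎

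One estimate covers all three types of convergence.

**Definition 1.** Let $M\ge1$ and $\rho>0$. An inclusion *has rate $(M,\rho)$* if every solution $x:[s,t]\to X$ satisfies

$$\|x(t)\|_{\mathbf d}\le M\|x(s)\|_{\mathbf d}\exp\Big(-\rho\int_s^t\|x(r)\|_{\mathbf d}^{\mu}\,dr\Big).\tag{2}$$

We call $\tau(t)=\int_0^t\|x(r)\|_{\mathbf d}^\mu\,dr$ the *intrinsic time*.

**Lemma 1.** *An inclusion with rate $(M,\rho)$ is GAS. Moreover, it is*

- *finite-time stable for $\mu<0$, with settling time at most $(M\|x(0)\|_{\mathbf d})^{|\mu|}/(\rho|\mu|)$;*
- *exponentially stable for $\mu=0$, with $\|x(t)\|_{\mathbf d}\le Me^{-\rho t}\|x(0)\|_{\mathbf d}$;*
- *nearly fixed-time stable for $\mu>0$, with $\|x(t)\|_{\mathbf d}\le M(\rho\mu t)^{-1/\mu}$.*

*If $V\in\mathcal V$ and $\nabla V(x)z\le-\rho V(x)\|x\|_{\mathbf d}^\mu$ for all $x\in X$ and $z\in\mathcal F(x)$, the inclusion has rate $(M_V,\rho)$.*

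*Proof.* Letting $s$ decrease to a zero of $x$ in (2) shows that no solution leaves the origin. Hence $\|x(t)\|_{\mathbf d}\le M\|x(0)\|_{\mathbf d}$ for all $t\ge0$.

While $x\ne0$, we have $t=\int_0^{\tau(t)}\|x\|_{\mathbf d}^{-\mu}d\tau$. For $\mu<0$, insert $\|x\|_{\mathbf d}\le Me^{-\rho\tau}\|x(0)\|_{\mathbf d}$. For $\mu>0$, insert $\|x\|_{\mathbf d}\ge M^{-1}e^{\rho(\tau(t)-\tau)}\|x(t)\|_{\mathbf d}$. Integration gives the stated bounds, and the case $\mu=0$ is immediate. The last claim follows by integrating $\frac{d}{dt}\ln V$. ∎

## III. Problem Formulation

Let $f:\mathbb R^n\to\mathbb R^n$, $g:\mathbb R^n\to\mathbb R^{n\times m}$ and $u:\mathbb R^n\to\mathbb R^m$ be continuous. Write

$$F(x,y)=f(x)+g(x)u(y),\qquad h(x)=F(x,x).$$

A *quantizer* is a locally bounded Borel map $\mathfrak q:\mathbb R^n\to\mathbb R^n$ with countable range, such that $\mathfrak q(0)=0$ and $\mathfrak q\circ\mathfrak q=\mathfrak q$. Its values are the *seeds*, and their preimages are the *cells*. As in [1], cells need not be connected. We denote by $\operatorname{err}(\mathfrak q)\in[0,\infty]$ the least $\epsilon$ in (1). The quantized system is

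$$\dot x=F(x,\mathfrak q(x)),\tag{3}$$

with Filippov solutions [17]. We say that $\mathfrak q$ is *stabilizing* if (3) is GAS, and that it *has rate $(M,\rho)$* if (3) does.

**Assumption 1.** The field $h$ is homogeneous of degree $\mu$, and $\dot x=h(x)$ is GAS.

This is the hypothesis of the main theorem of [1]. The next two assumptions are used only where stated.

**Assumption 2** (joint homogeneity). $F(\mathfrak dx,\mathfrak dy)=e^{\mu a}\mathfrak dF(x,y)$ for all $x,y$.

**Assumption 3.** The maps $f,g$ are $C^1$ on $X$, and $u$ is an open map. Along every solution $z:[0,T]\to X$ of $\dot z=f(z)+g(z)v$ with $T>0$ and $v\in L^\infty$, the linearized system is controllable on $[0,T]$.

**Remark 1.** The controllability condition holds for controllable linear plants. It also holds for $C^1$ plants of the form

$$\dot x_1=f_1(x)+v,\qquad \dot x_i=x_{i-1}+f_i(x_i,\dots,x_n),\quad i\ge2.$$

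Indeed, an adjoint solution with $p_1\equiv0$ successively has $p_2\equiv0,\dots,p_n\equiv0$.

The standard feedback $u(x)=\|x\|_{\mathbf d}^\kappa K\mathbf d(-\ln\|x\|_{\mathbf d})x$, with $\kappa>0$ and $\operatorname{rank}K=m$, is $K$ composed with a homeomorphism of $\mathbb R^n$. It is therefore open and surjective.

Our objectives are:

- to decide when some sector (1) preserves stability;
- to find the largest such sector;
- to find the seed sets that support a stabilizing quantizer.

For $V\in\mathcal V$, $x\in X$ and $y\in\mathbb R^n$, put

$$\gamma_V(x,y)=\frac{\nabla V(x)F(x,y)}{V(x)\|x\|_{\mathbf d}^\mu}.$$

The function $\gamma_V(x,x)$ is continuous and $\mathfrak d$-invariant. So Assumption 1 and Proposition 1 give $V\in\mathcal V$ and $\rho_V>0$ with

$$\gamma_V(x,x)\le-\rho_V\quad\forall x\in X.\tag{4}$$

Each Filippov velocity of (3) at $x$ is a convex combination of limits of $F(x_j,\mathfrak q(x_j))$ with $x_j\to x$. Hence, for $\rho>0$, Lemma 1 gives

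$$\gamma_V(x,\mathfrak q(x))\le-\rho\ \text{ on }X\quad\Longrightarrow\quad\mathfrak q\text{ has rate }(M_V,\rho).\tag{5}$$

The closed and open sectors are described by

$$B_\epsilon(x)=\{y:\|y-x\|_{\mathbf d}\le\epsilon\|x\|_{\mathbf d}\},\qquad R_\epsilon=\{(x,y):\|y-x\|_{\mathbf d}<\epsilon\|x\|_{\mathbf d}\}.$$

## IV. Polyhedral Quantizers with Discrete Dilation

We single out the quantizers that have a finite description. Overlaps are resolved by priority, as for patchy feedbacks [20].

**Definition 2.** A *patch* is a pair $(\Pi,y)$, where $\Pi\subset X$ is a small convex polytope, possibly a point, and $y\in\mathbb R^n$ is its *label*. A finite list of patches $(\Pi_i,y_i)$ whose dilates cover $X$ defines a map by $\mathfrak q(0)=0$ and

$$\mathfrak q(x)=\mathfrak d^ky_i,\quad\text{where }i\text{ is the first index such that }x\in\mathfrak d^k\Pi_i\text{ for some }k.\tag{6}$$

A quantizer of this form is called *polyhedral*.

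A polyhedral quantizer satisfies $\mathfrak q(\mathfrak dx)=\mathfrak d\mathfrak q(x)$ and has finitely many seeds in each ring. Its seeds accumulate only at the origin.

**Lemma 2.** *Let $R\subset X\times\mathbb R^n$ be open, invariant under $(x,y)\mapsto(\mathfrak d^{\pm1}x,\mathfrak d^{\pm1}y)$, and contain $(x,x)$ for all $x\in X$. Let $0\in Q=\mathfrak dQ$. Suppose that each $x\in X$ admits $y\in Q$ with $(x,y)\in R$. Then there is a polyhedral quantizer with values in $Q$ such that $(x,\mathfrak q(x))\in R$ on $X$. Either of the following can be required in addition:*

1. *every nonzero seed is interior to its cell;*
2. *for a given finite list of patches with $y_i\in Q$ and $\Pi_i\times\{y_i\}\subset R$, rule (6) holds on the dilates of these patches, except at the seeds.*

*If $R=R_\epsilon$, then $\operatorname{err}(\mathfrak q)<\epsilon$.*

*Proof.* Cover $\overline\Omega$ by finitely many small cubes $\Pi$, each with a label $y\in Q$ such that $\Pi\times\{y\}\subset R$. In case 2, append them to the given list.

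Choose one representative $y$ of each orbit of nonzero labels, and put $(\Pi_y,y)$ at the head of the list. In case 2, take $\Pi_y=\{y\}$. In case 1, take cubes centered at the representatives, so small that all their dilates are disjoint and $\Pi_y\times\{y\}\subset R$. Then (6) fixes each of its values, so it is a quantizer. The last claim follows from compactness of the finitely many sets $\Pi\times\{y\}$. ∎

## V. Homogeneous Sector-Boundedness

Assumption 1 alone does not make small sectors safe.

**Example 1.** Let $n=m=1$, $\mathbf d(s)=e^s$, $f(x)=x$, $g=1$ and $u(x)=-x-|x|^{1/2}\operatorname{sign}x$. The closed loop is GAS and homogeneous of degree $-1/2$.

For the logarithmic quantizer with relative error $\delta\in(0,1)$, the cell of a seed $y>0$ is $[y/(1+\delta),\,y/(1-\delta))$. For large $y$, its interior contains $y+\sqrt y$, which is an equilibrium of (3). Thus GAS fails for every $\delta$.

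The proof in [1] rescales $g(x)(u(y)-u(x))$, a step that needs Assumption 2. For linear plants, the role of a nonhomogeneous feedback term was already recognized in [7]. To state the exact condition, set

$$w_k(x,y)=e^{-\mu ka}\mathfrak d^{-k}g(\mathfrak d^kx)\big(u(\mathfrak d^ky)-u(\mathfrak d^kx)\big),$$

$$\omega(\epsilon)=\sup\{|w_k(x,y)|:k\in\mathbb Z,\ x\in\overline\Omega,\ y\in B_\epsilon(x)\}.$$

Homogeneity of $h$ gives

$$F(\mathfrak d^kx,\mathfrak d^ky)=e^{\mu ka}\mathfrak d^k\big(h(x)+w_k(x,y)\big).\tag{7}$$

**Theorem 1.** *Let Assumption 1 hold.*

1. *If $\omega(0^+)=0$, there are $\epsilon>0$, $M$ and $\rho$ such that every quantizer satisfying (1) has rate $(M,\rho)$.*
2. *If $\omega(0^+)>0$ and $n\ge2$, then $f$ can be replaced by a continuous drift with the following properties. Assumption 1 still holds, but for every $\epsilon>0$ some polyhedral quantizer with $\operatorname{err}(\mathfrak q)<\epsilon$ creates a nonzero equilibrium.*

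The proof is given in Appendix A.

Under Assumption 2, $w_k$ does not depend on $k$. Then $\omega(0^+)=0$ by uniform continuity, and part 1 recovers the conclusion of [1].

## VI. Homogeneous Stabilization with Quantization: The Exact Threshold

With the convention $\inf\emptyset=\infty$, define

$$\epsilon^*=\sup_{V\in\mathcal V}\ \inf\left\{\frac{\|y-x\|_{\mathbf d}}{\|x\|_{\mathbf d}}:\ x\in\overline\Omega,\ y\in\mathbb R^n,\ \nabla V(x)F(x,y)\ge0\right\}.\tag{8}$$

We compare quantizers with the inclusion

$$\dot x\in\mathcal F_\epsilon(x):=\operatorname{co}F(x,B_\epsilon(x)),\tag{9}$$

which allows arbitrary time-varying errors in the sector. If $\operatorname{err}(\mathfrak q)\le\epsilon$, every solution of (3) solves (9).

**Lemma 3.** *Let Assumptions 1 and 2 hold. Then $\epsilon^*>0$. For $0\le\epsilon<\epsilon^*$, inclusion (9) has some rate $(M,\rho)$. For finite $\epsilon\ge\epsilon^*$, it has a solution with $\|z\|_{\mathbf d}\ge1/2$ for all intrinsic times $\tau\in[0,\infty)$.*

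*Proof.* By compactness and invariance of $\gamma_V$, we have $\epsilon<\epsilon^*$ if and only if some $V\in\mathcal V$ and $\rho>0$ satisfy $\gamma_V(x,y)\le-\rho$ for all $x\in X$ and $y\in B_\epsilon(x)$. With (4) and Lemma 1, this proves the first two claims.

In intrinsic time, (9) reads $z'\in\|z\|_{\mathbf d}^{-\mu}\mathcal F_\epsilon(z)$, and $\mathfrak d^{\pm1}$ maps solutions to solutions. Hence $|(\ln\|z\|_{\mathbf d})'|\le C$ for some $C$. In particular, solutions starting in $X$ exist and stay in $X$ for all $\tau\ge0$.

Suppose that no solution stays in $\{\|z\|_{\mathbf d}\ge1/2\}$. By compactness of solution sets, there is $L$ such that every solution from $\overline\Omega$ leaves this set by intrinsic time $L$. By scaling, every solution halves its norm within intrinsic time $L$. Therefore

$$\|z(\tau)\|_{\mathbf d}\le2e^{CL}\,2^{-\tau/L}\|z(0)\|_{\mathbf d}.$$

By Lemma 1, (9) is GAS. Proposition 1 and compactness then give $\epsilon<\epsilon^*$. ∎

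The main result transfers this threshold to static quantizers.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $0<\epsilon<\infty$.*

1. *If $\epsilon<\epsilon^*$, all quantizers satisfying (1) have a common rate $(M,\rho)$. System (3) is then globally finite-time stable for $\mu<0$, exponentially stable for $\mu=0$, and nearly fixed-time stable for $\mu>0$, with the bounds of Lemma 1.*
2. *If $\epsilon\ge\epsilon^*$, some quantizer satisfying (1) is not stabilizing.*
3. *Let $f,g$ be locally Lipschitz on $X$. Suppose that all polyhedral quantizers with $\operatorname{err}(\mathfrak q)<\epsilon$ have rate $(M,\rho)$. Then every quantizer with $\operatorname{err}(\mathfrak q)<\epsilon$ has rate $(M,\rho)$, and so does $\dot x\in\mathcal F_{\epsilon_0}(x)$ for every $\epsilon_0<\epsilon$. In particular, $\epsilon\le\epsilon^*$.*
4. *Let Assumption 3 hold and $\epsilon>\epsilon^*$. Then there is a polyhedral quantizer with $\operatorname{err}(\mathfrak q)<\epsilon$ for which (3) has a solution in $X$ satisfying*
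$$x(T)=\mathfrak d^kx(0)\quad\text{for some }T>0\text{ and some integer }k\ge0.$$
*This quantizer is not stabilizing.*

The proof is given in Appendices B and C.

Thus, under Assumptions 1–3,

$$\epsilon^*=\inf\{\operatorname{err}(\mathfrak q):\ \mathfrak q\text{ is polyhedral and not stabilizing}\}.$$

Each value below $\epsilon^*$ is certified by one Lyapunov function. Each value above it is refuted by one finite list of patches and one finite piece of trajectory.

The quantizer used in part 2 has dense seeds and irregular cells, whereas parts 3 and 4 need neither. The next example shows that Assumption 3 cannot simply be deleted from part 4.

**Example 2.** Let $n=2$, $G=P=I_2$ and $u(y)=(y,|y|^2)$. With $S$ the rotation by $\pi/2$, let

$$F(x,y)=|x|^2Sx-|y-\tfrac32x|^2x.$$

This field is affine in $u(y)$, and Assumptions 1 and 2 hold with $\mu=2$. The function $V=|x|$ gives $\epsilon^*\ge1/2$. The choice $y=\frac32x$ gives circular solutions of (9), so $\epsilon^*=1/2$.

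For a polyhedral quantizer with seed set $Q$, the angular velocity is $|x|^2$ and

$$\tfrac{d}{dt}\ln|x|\le-\operatorname{dist}(\tfrac32x,Q)^2.$$

On each circle around the origin, this distance vanishes at only finitely many points. If $|x|$ had a positive limit, every late turn would lower $\ln|x|$ by a fixed amount, which is impossible. So every polyhedral quantizer is stabilizing. By part 3, those with $\operatorname{err}(\mathfrak q)<\epsilon$ have no common rate when $\epsilon>1/2$.

## VII. Homogeneous Quantizer Design

Theorem 2 concerns the worst quantizer in a sector. A designer who chooses the cells needs no sector bound. The selection rule below is the classical one [12]–[14], applied to the values of the prescribed feedback at the seeds.

### A. Admissible seed sets

**Theorem 3.** *Let Assumption 1 hold, let $V,\rho_V$ satisfy (4), and let $\operatorname{co}u(\mathbb R^n)=\mathbb R^m$. Let $Q\ni0$ be a countable subset of $\mathbb R^n$.*

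1. *If $\operatorname{co}u(Q)=\mathbb R^m$, some quantizer with seed set $Q$ has rate $(M_V,\rho_V)$.*
2. *If, in addition, Assumption 2 holds and $\mathfrak dQ=Q$, then for each $\rho\in(0,\rho_V)$ some polyhedral quantizer with seeds in $Q$ has rate $(M_V,\rho)$. Its nonzero seeds are interior to their cells.*
3. *If $\operatorname{co}u(Q)\ne\mathbb R^m$, there is a continuous plant $(\tilde f,\tilde g)$ with $\tilde f+\tilde gu=h$ for which no quantizer with seeds in $Q$ is stabilizing.*

*Proof.* 1) For each $j\ge1$, choose a finite set $Q_j\subset Q$ with $u(\{\|x\|_{\mathbf d}\le j\})\subset\operatorname{co}u(Q_j)$. Put $\mathfrak q(x)=x$ on $Q$. For any other $x$ with $j-1<\|x\|_{\mathbf d}\le j$, let $\mathfrak q(x)$ be the first minimizer of $\nabla V(x)g(x)u(y)$ over $y\in Q_j$. Since $\gamma_V(x,y)$ is affine in $u(y)$, we get $\gamma_V(x,\mathfrak q(x))\le\gamma_V(x,x)$. Now apply (5).

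2\) By the same inequality, $R=\{\gamma_V<-\rho\}$ and $Q$ satisfy the hypotheses of Lemma 2. Apply that lemma and (5).

3\) There are $p\ne0$ and $b$ such that $p^\top u\ge b$ on $Q$. Since $\operatorname{co}u(\mathbb R^n)=\mathbb R^m$, there is a ball $|x-x_0|\le r$ on which $p^\top u\le b-1$. This ball does not contain $0\in Q$. Put

$$\tilde g(x)=-c(x-x_0)p^\top,\qquad\tilde f=h-\tilde gu.$$

For large $c$, all $y\in Q$ and $r/2\le|x-x_0|\le r$,

$$(x-x_0)^\top\big(\tilde f(x)+\tilde g(x)u(y)\big)\le r|h(x)|-cr^2/4<0.$$

Hence solutions starting at $x_0$ never leave the ball. ∎

Part 1 needs neither Assumption 2 nor $\omega(0^+)=0$. In particular, it restores global finite-time stability in Example 1 with the same logarithmic seeds.

### B. The least number of seeds

For a real $m\times m$ matrix $D$, let $\nu(\lambda)$ be the geometric multiplicity of a complex eigenvalue $\lambda$. Put

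$$N(D)=\max_\lambda\begin{cases}\nu(\lambda)+1,&\lambda\text{ real and positive},\\ \nu(\lambda),&\text{otherwise.}\end{cases}$$

**Corollary 1.** *Let $u$ be surjective, with $u(\mathfrak dx)=Du(x)$. A set $Q=\mathfrak dQ\ni0$ with $N$ points per ring and $\operatorname{co}u(Q)=\mathbb R^m$ exists if and only if $N\ge N(D)$.*

*Consequently, under Assumption 1, $N(D)\le m+1$ is the least number of seeds per ring in an invariant set that supports a stabilizing quantizer for every continuous plant with closed loop $h$.*

The proof is given in Appendix D. It uses the eigenvector argument known from controllability with positive inputs [21], [22].

**Remark 2.** Two seeds per ring suffice if $D$ has distinct eigenvalues. One suffices if, moreover, none of them is real and positive.

The lower bound is also attained under Assumption 2. Take $F(x,y)=x-2y$ and $u(y)=-2y$, so that $D=\mathfrak d$. If $p^\top u\ge b$ on $Q$ for some $p\ne0$, then $\frac{d}{dt}p^\top x\ge p^\top x+b$, and some solutions diverge.

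## VIII. Examples

**The system of [1].** The numerical example of [1] is

$$\dot x_1=x_2x_3^2+x_2^2+u,\qquad\dot x_2=x_1,\qquad\dot x_3=x_2+x_3^2.$$

Here $G=\operatorname{diag}(3,2,1)$, $\mu=1$ and $u(x)=\|x\|_{\mathbf d}^4K\mathbf d(-\ln\|x\|_{\mathbf d})x$. We take Assumption 1 from [1]. Assumption 2 holds for every $a$, and Assumption 3 follows from Remark 1. All parts of Theorem 2 therefore apply.

The quantizer simulated in [1] has angular step $\pi/20$. This gives $19\cdot40+2=762$ seeds per ring, with $e^a=1/0.7$. Since $D=e^{4a}$, Corollary 1 gives two seeds per ring for every $a>0$. The first entry of $K$ is nonzero, so one can take the seeds $0$ and $(\pm e^{3ka},0,0)^\top$, $k\in\mathbb Z$.

**An explicit threshold.** Let $G=P=I_2$ and

$$\dot x_1=x_2,\qquad\dot x_2=-x_1+u(y),\qquad u(y)=-\kappa y_2,\qquad0<\kappa<\tfrac12.$$

Assumptions 1–3 hold. Planar linear inclusions can be analyzed explicitly (see, e.g., [23]). Put $x=r(\sin\theta,\cos\theta)^\top$. For $\epsilon\le1$, inclusion (9) gives

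$$\dot\theta=1-w\sin\theta\ge1-2\kappa,\qquad\frac{d\ln r}{d\theta}=\frac{w\cos\theta}{1-w\sin\theta},\qquad|w+\kappa\cos\theta|\le\kappa\epsilon.$$

The fraction increases with $w$ when $\cos\theta>0$. So the largest increment of $\ln r$ over half a turn is $\kappa I(\epsilon)$, where

$$I(\epsilon)=\int_{-\pi/2}^{\pi/2}\frac{(\epsilon-\cos\theta)\cos\theta}{1-\kappa(\epsilon-\cos\theta)\sin\theta}\,d\theta.$$

This function is strictly increasing, and $I(0)<0<I(1)$. By Lemma 3, $\epsilon^*$ is its unique zero. In particular, $\epsilon^*\to\pi/4$ as $\kappa\to0$.

## IX. Conclusion

For jointly homogeneous systems, the sector bound (1) guarantees stability for all quantizers exactly when $\epsilon<\epsilon^*$. Polyhedral quantizers determine the worst-case decay for plants that are locally Lipschitz off the origin. Under Assumption 3, they destabilize the system in every wider sector. Without joint homogeneity, small sectors remain safe under scale-uniform continuity.

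The threshold is a worst-case quantity, and a particular quantizer may be stabilizing far beyond it, as Section VII shows. We have not treated the efficient computation of $\epsilon^*$ in higher dimensions, or the threshold for quantizers with convex cells.

## Appendix

### A. Proof of Theorem 1

**Sufficiency.** Take $V$ from (4). We have $\nabla V(\mathfrak d^kx)\mathfrak d^k=e^{ka}\nabla V(x)$. So for $x\in\overline\Omega$ and $y\in B_\epsilon(x)$, identity (7) gives

$$\gamma_V(\mathfrak d^kx,\mathfrak d^ky)=\gamma_V(x,x)+\frac{\nabla V(x)w_k(x,y)}{V(x)\|x\|_{\mathbf d}^\mu}\le-\rho_V+C\omega(\epsilon).$$

The constant $C$ does not depend on $k$ or $\epsilon$. For small $\epsilon$, apply (5).

**Necessity.** Fix $0<c<\omega(0^+)$. There are $k_j\in\mathbb Z$ and $(x_j,y_j)\in R_{1/j}$ with $x_j\in\overline\Omega$ and $|w_{k_j}(x_j,y_j)|>c$. The inequalities are strict and $\overline\Omega$ has no isolated points, so the $x_j$ can be taken distinct.

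Move $y_j$ along the path $x_j+\mathbf d(s)(y_j-x_j)$, $s\le0$, until $b_j:=-w_{k_j}(x_j,y_j)$ has norm $c$. Along a subsequence, $x_j\to x_*$, $x_j\ne x_*$ and $b_j\to b\ne0$.

We construct a GAS homogeneous field $h_1$ with $h_1(x_j)=b_j$ for large $j$. Since $h(x_*)\ne0$ and $n\ge2$, a rotation and a scaling give a real matrix $A$ with $e^Ah(x_*)=b$. Let $\mathcal B$ be a small ball centered at $x_*$. Let $\chi$ be a smooth function, supported in the interior of $\mathcal B$ and equal to $1$ near $x_*$.

The time-one map of $\chi(x)A(x-x_*)$ on $\mathcal B$ extends to a diffeomorphism $\psi$ of $X$ that commutes with $\mathfrak d$ and is the identity off the dilates of $\mathcal B$. Put

$$h_0=(\psi' h)\circ\psi^{-1},\qquad V_1=V\circ\psi^{-1}.$$

Then $h_0$ is homogeneous of degree $\mu$, $h_0(x_*)=b$, $V_1\in\mathcal V$, and $\nabla V_1h_0<0$ on $X$.

Since $b_j-h_0(x_j)\to0$, Tietze's theorem gives a continuous field $\xi$ supported in $\mathcal B$ with $\xi(x_j)=b_j-h_0(x_j)$ for $j\ge j_0$. Its supremum norm can be made arbitrarily small by increasing $j_0$. So we may assume $\nabla V_1(h_0+\xi)<0$ on $\mathcal B$. Extend $\xi$ homogeneously, and put $h_1=h_0+\xi$ and $h_1(0)=0$.

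It remains to check continuity at $0$. The values of $h$ span $\mathbb R^n$, since otherwise $\dot x=h(x)$ would have a nonzero linear first integral. Also, $e^{\mu ka}\mathfrak d^kh(x)=h(\mathfrak d^kx)\to0$ as $k\to-\infty$. Hence $e^{\mu ka}\mathfrak d^k\to0$, and $h_1$ is continuous. By Lemma 1, the drift $h_1-gu$ satisfies Assumption 1.

Given $\epsilon>0$, take $j\ge j_0$ with $(x_j,y_j)\in R_\epsilon$. Apply Lemma 2 with $R=R_\epsilon$, $Q=\mathbb R^n$ and a small cube centered at $x_j$ with label $y_j$. The functions $w_k$ do not depend on the drift. So by (7), $\mathfrak d^{k_j}x_j$ is an equilibrium of the quantized system. ∎

### B. Approximation, Decomposition and Realization of Trajectories

Assumption 2 holds throughout this subsection, and $\epsilon>0$ is fixed.

A *chain* is a solution $x:[0,T]\to X$, $T>0$, of $\dot x=F(x,y(t))$ with the following property. There is a finite partition $0=t_0<\dots<t_l=T$ such that $y=y_i$ on $(t_{i-1},t_i)$ and $(x(t),y_i)\in R_\epsilon$ on $[t_{i-1},t_i]$. Its *length* and *gain* are

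$$L=\int_0^T\|x\|_{\mathbf d}^\mu\,dt,\qquad\Lambda=\ln\frac{\|x(T)\|_{\mathbf d}}{\|x(0)\|_{\mathbf d}}.$$

Chains can be concatenated. The dilate $\mathfrak d^kx(e^{\mu ka}t)$ is a chain with labels $\mathfrak d^ky_i$ and the same length and gain.

Two points are *equivalent* if one is the image of the other under some $\mathfrak d^k$. A chain is *closed* if its endpoints are equivalent. In that case $x(T)=\mathfrak d^kx(0)$ and $\Lambda=ka$. A chain is *simple* if distinct times give inequivalent points, except possibly for the pair $0,T$.

The first part of the next lemma is the usual relaxation argument.

**Lemma 4** (approximation). *Let $z:[0,T]\to X$ solve $\dot z\in\mathcal F_{\epsilon_0}(z)$, where $\epsilon_0<\epsilon$ and $T>0$.*

1. *If $f,g$ are locally Lipschitz on $X$, then $z$ is a uniform limit of chains starting at $z(0)$.*
2. *Under Assumption 3, there are open sets $U_0\ni z(0)$ and $U_1\ni z(T)$ such that every point of $U_0$ is joined to every point of $U_1$ by a chain.*

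*Proof.* 1) By measurable selection, $\dot z=f(z)+g(z)v$ with $v(t)\in\operatorname{co}u(B_{\epsilon_0}(z(t)))$. Split $[0,T]$ into $j$ equal closed intervals. On each such interval $I$, the mean of $v$ lies in $\operatorname{co}u(Y_I)$, where $Y_I=\bigcup_{t\in I}B_{\epsilon_0}(z(t))$ is compact. It therefore equals the mean of $v_j=u(y^j)$ for a step function $y^j$ that takes values in $Y_I$ on $I$.

The $v_j$ are uniformly bounded and converge weak-$*$ to $v$. For large $j$, the pairs $(z(t),y^j(t))$ lie in a fixed compact set $\mathcal K\subset R_\epsilon$. Choose $\eta>0$ such that moving each component of a point of $\mathcal K$ by at most $\eta$ keeps it in $R_\epsilon$.

Let $x_j$ be the solution with input $v_j$. Then

$$x_j(t)-z(t)=x_j(0)-z(0)+\int_0^t\big[f(x_j)-f(z)+(g(x_j)-g(z))v_j\big]+\int_0^tg(z)(v_j-v).\tag{10}$$

The last term tends to zero uniformly in $t$. Apply Gronwall's inequality in a compact neighborhood of $z([0,T])$ in $X$. If $x_j(0)\to z(0)$, it shows that $x_j$ exists on $[0,T]$ for large $j$ and converges uniformly to $z$. Once $|x_j-z|\le\eta$, the solution $x_j$ is a chain.

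2\) The linearization is controllable, and step functions are dense in $L^1$. So there are step inputs $\sigma_1,\dots,\sigma_n$ whose linearized endpoints form a basis of $\mathbb R^n$. Let $E(\alpha)$ be the endpoint from $z(0)$ under the input $v+\sum\alpha_i\sigma_i$. Then $E$ is a diffeomorphism near $0$. On every sufficiently small closed ball $\mathcal A$ centered at $0$, it has degree $\pm1$ at $z(T)$.

Since $u$ is continuous and open, there is $r>0$ such that

$$u(\{y':|y'-y|\le\eta\})\supset\{v':|v'-u(y)|\le r\}\quad\text{whenever }(x,y)\in\mathcal K.\tag{11}$$

Otherwise there would be $y_i\to y$ and $v_i'\to u(y)$ with $v_i'$ outside the image of the $\eta/2$-ball around $y$, contrary to openness.

Choose $\mathcal A$ so small that, for $\alpha\in\mathcal A$, we have $|\sum\alpha_i\sigma_i|\le r$ and the trajectory defining $E(\alpha)$ stays within $\eta/2$ of $z$. Let $E_{j,p}(\alpha)$ be the endpoint from $p$ under $v_j+\sum\alpha_i\sigma_i$. It is continuous in $\alpha$.

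Apply (10) along convergent sequences of parameters $\alpha$. This shows that, as $j\to\infty$ and $p\to z(0)$, these trajectories converge to those defining $E$, uniformly in $t$ and $\alpha\in\mathcal A$. Hence for large $j$ and $p$ near $z(0)$, they stay within $\eta$ of $z$. By (11), they are chains. By stability of the Brouwer degree, $E_{j,p}(\mathcal A)$ contains a fixed neighborhood of $z(T)$. ∎

The next two lemmas use the condition

$$0\notin\operatorname{co}\{F(x,y):(x,y)\in R_\epsilon\}\quad\text{for every }x\in X.\tag{12}$$

**Lemma 5** (decomposition). *Let (12) hold. For every chain, there are a simple chain $c_0$ and simple closed chains $c_1,\dots,c_l$, $l\ge0$, whose lengths sum to its length and whose gains sum to its gain. If the given chain is closed, so is $c_0$.*

*Proof.* The labels of the given chain satisfy $y_i\in B_{\epsilon_1}(x(t))$ for some $\epsilon_1<\epsilon$. We first show that closed chains with this property have length at least some $L_0>0$.

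By (12), separation and upper semicontinuity, each point of $\overline\Omega$ is the center of a small ball with the following property: one linear functional is positive on $\mathcal F_{\epsilon_1}(x)$ for all $x$ in the ball. The interiors of finitely many such balls cover $\overline\Omega$, and intrinsic speeds are bounded on them. So there is $L_0>0$ such that any chain of this kind that starts in $\overline\Omega$ and is shorter than $L_0$ stays in one ball. The functional strictly increases along it. Its endpoints are then distinct points of a small set, so they are inequivalent. Dilation extends this to all initial points.

Parametrize the given chain by intrinsic time, and suppose that it is not simple. The pairs $s<t$ with $x(s)$ equivalent to $x(t)$ form a compact set, because equivalence is a closed relation on $X$ and $t-s\ge L_0$. Choose a pair minimizing $t-s$, and write $x(t)=\mathfrak d^kx(s)$.

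The piece on $[s,t]$ is simple and closed, and it is not the whole chain. Remove it, and attach the $\mathfrak d^{-k}$-dilate of the part after $t$ to the part before $s$. The lengths and gains of the removed piece and of the new chain add up to the original ones. The new chain is closed if the original was. It obeys the same bound $\epsilon_1$ and is shorter by at least $L_0$. So the procedure ends after finitely many steps. ∎

**Lemma 6** (realization). *If (12) fails, some polyhedral quantizer with $\operatorname{err}(\mathfrak q)<\epsilon$ creates a nonzero equilibrium. If (12) holds, every simple chain solves (3) for some polyhedral quantizer with $\operatorname{err}(\mathfrak q)<\epsilon$.*

*Proof.* In both cases we apply Lemma 2 with $R=R_\epsilon$ and $Q=\mathbb R^n$. The exceptional seeds form a null set and do not affect Filippov solutions.

Suppose that (12) fails at $x$. By Carathéodory's theorem, $0$ is a convex combination of at most $n+1$ vectors $F(x,y_i)$ with $(x,y_i)\in R_\epsilon$. Take small $n$-dimensional simplices $\Pi_i$ with common vertex $x$, disjoint interiors and small union, such that $\Pi_i\times\{y_i\}\subset R_\epsilon$. For the resulting quantizer, the Filippov set at $x$ contains every $F(x,y_i)$. Hence it contains $0$.

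Now let (12) hold, and take a simple chain. Refine its partition so that it has at least two arcs. Call the interior partition points and their dilates *junctions*. If the chain is closed, count the endpoints and their dilates as junctions too. The dilates of the arcs form a locally finite family of compact arcs in $X$, each carrying its dilated label. By simplicity, two of them meet only at junctions. Each junction has exactly one incoming and one outgoing arc.

At a point of the chain that is not a junction, take a small cube centered there that meets only one arc of the family. Give it the label of that arc.

At a junction $p$ of the chain, let $y^-$ and $y^+$ be the incoming and outgoing labels. By (12), some linear functional $\ell$ is positive on both $F(p,y^-)$ and $F(p,y^+)$. A sufficiently small cube centered at $p$ meets only these two arcs. Apart from $p$, it meets the incoming arc only where $\ell(x-p)<0$, and the outgoing arc only where $\ell(x-p)>0$. Cut the cube along $\ell(x-p)=0$ and label the two closed halves $y^-$ and $y^+$.

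Take all cubes small enough that each patch satisfies $\Pi\times\{y\}\subset R_\epsilon$. Keep finitely many cubes whose interiors cover the chain, and complete this list by Lemma 2.

Suppose that $x(t)$ is not a junction. It is then interior to one of the kept patches. Moreover, every dilate of a kept patch that contains $x(t)$ carries the label $y(t)$. These dilates are closed and locally finite, so $\mathfrak q=y(t)$ almost everywhere near $x(t)$. The chain therefore satisfies (3) at all but finitely many times. ∎

### C. Proof of Theorem 2

**Part 1.** Solutions of (3) solve (9). Apply Lemmas 3 and 1.

**Part 2.** Let $\{y_j\}$ be dense in $X$. Take disjoint Borel sets $Z_j$, each of positive measure in every ball. To obtain them, enumerate the pairs consisting of an index $j$ and a rational ball. For each pair, add to $Z_j$ a nowhere dense compact subset of the ball that has positive measure and is disjoint from the earlier choices.

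Put $\mathfrak q(x)=y_j$ if $x\in Z_j$ and $(x,y_j)\in R_\epsilon$. At any other $x\in X$, use the first $y_j$ with $(x,y_j)\in R_\epsilon$. Finally, reset $\mathfrak q(y_j)=y_j$ and put $\mathfrak q(0)=0$. This quantizer satisfies (1).

Its Filippov set at $x\in X$ contains $F(x,y_j)$ whenever $(x,y_j)\in R_\epsilon$. These $y_j$ are dense in $B_\epsilon(x)$, so that set equals $\mathcal F_\epsilon(x)$. By Lemma 3, (3) is not GAS.

**Part 3.** A nonzero equilibrium violates (2), so (12) holds by Lemma 6. For a chain, put $J=\Lambda+\rho L$. By Lemma 6 and the hypothesis, every simple chain has $J\le\ln M$.

For a polyhedral quantizer, (3) is homogeneous. So if a simple closed chain solves (3), then so does the concatenation of $j$ successive dilates of it. This gives $jJ\le\ln M$ for all $j$, and hence $J\le0$ for every simple closed chain.

By Lemma 5, every chain has $J\le\ln M$. By part 1 of Lemma 4, the same inequality holds for every solution in $X$ of $\dot z\in\mathcal F_{\epsilon_0}(z)$ on a compact interval, where $\epsilon_0<\epsilon$. This is (2).

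Taking $\epsilon_0=\operatorname{err}(\mathfrak q)$ proves the claim about quantizers. If $\epsilon>\epsilon^*$, taking $\epsilon_0=\epsilon^*$ contradicts Lemma 3.

**Part 4.** If (12) fails, Lemma 6 gives an equilibrium, which is the claim with $k=0$. So assume (12). We first close a trajectory by local controllability, an idea familiar from the spectral theory of bilinear systems [11].

Let $z(\tau)$ be the solution given by Lemma 3 for the sector $\epsilon^*$, parametrized by intrinsic time. Define $k_j$ by $z(2j)\in\mathfrak d^{k_j}\Omega$. The integers $k_j$ are bounded below, so they are nondecreasing along a subsequence. Along a further subsequence, the segments $\mathfrak d^{-k_j}z(2j+\cdot)$ converge uniformly on $[0,1]$ to a solution $\zeta$ in $X$. Return $\zeta$ to the original time, and let $U_0,U_1$ be its neighborhoods from part 2 of Lemma 4.

Choose $i<j$ in this subsequence so large that

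$$p:=\mathfrak d^{-k_i}z(2i+1)\in U_1,\qquad\mathfrak d^{-k_j}z(2j)\in U_0.$$

Put $k=k_j-k_i\ge0$. On $[2i+1,2j]$, the solution $\mathfrak d^{-k_i}z$ leads from $p$ into the open set $\mathfrak d^kU_0$. By part 1 of Lemma 4, some chain does the same. By part 2 and dilation, this chain can be continued to $\mathfrak d^kp\in\mathfrak d^kU_1$. We obtain a closed chain with gain $ka\ge0$.

Lemma 5 decomposes it into simple closed chains, and at least one of them has nonnegative gain. Lemma 6 realizes that chain by a polyhedral quantizer with $\operatorname{err}(\mathfrak q)<\epsilon$. Concatenating its successive dilates gives a solution that is periodic or unbounded. So this quantizer is not stabilizing. ∎

### D. Proof of Corollary 1

Surjectivity of $u$ makes $D$ invertible. Also, $D^{-k}u(x)=u(\mathfrak d^{-k}x)\to u(0)$ as $k\to\infty$. Taking $x$ with $u(x)=0$ gives $u(0)=0$, and therefore $D^{-k}\to0$.

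Let $Q\cap\Omega=\{y_1,\dots,y_N\}$ and $v_i=u(y_i)$. The set $\operatorname{co}u(Q)$ contains $0$ and is invariant under $D^{\pm1}$. It thus equals $\mathbb R^m$ if and only if $0$ is interior to it. By separation, this holds if and only if the cone

$$\mathcal C=\{p\in\mathbb R^m:\ p^\top D^kv_i\ge0\ \text{ for all }k\in\mathbb Z\text{ and all }i\}$$

is $\{0\}$.

**Necessity.** If $N<\nu(\lambda)$ for some $\lambda$, then some nonzero complex left eigenvector annihilates all $v_i$. Its real and imaginary parts lie in $\mathcal C$.

If $\lambda>0$ and $N=\nu(\lambda)$, consider the map $p\mapsto(p^\top v_i)_i$ from the real left eigenspace to $\mathbb R^N$. It is either singular or onto. In both cases some nonzero eigenvector has $p^\top v_i\ge0$ for all $i$, and it lies in $\mathcal C$. Hence $N<N(D)$ implies $\mathcal C\ne\{0\}$.

**Sufficiency.** Let $N=N(D)$. Choose bases $p_{\lambda,j}$, $1\le j\le\nu(\lambda)$, of the left eigenspaces. Take them real for real $\lambda$ and conjugate for conjugate eigenvalues. Together they are linearly independent. So there are vectors $v_1,\dots,v_N$ with

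$$p_{\lambda,j}^\top v_i=\begin{cases}\delta_{ij}-\delta_{iN},&\lambda\text{ real and positive},\\ \delta_{ij},&\text{otherwise,}\end{cases}$$

where $\delta_{ij}$ is the Kronecker symbol. These equations are invariant under conjugation, so the $v_i$ can be taken real. No left eigenvector annihilates all $v_i$. Every left eigenvector with a positive eigenvalue satisfies $\sum_ip^\top v_i=0$.

The subspace $\mathcal C\cap(-\mathcal C)$ is $D^\top$-invariant and annihilates all $v_i$. It is therefore zero, since otherwise its complexification would contain an eigenvector.

Suppose that $\mathcal C\ne\{0\}$. Then $\mathcal C$ is a pointed closed convex cone, so it has a compact convex base $\{p\in\mathcal C:\ell(p)=1\}$. Brouwer's theorem, applied to $p\mapsto D^\top p/\ell(D^\top p)$, gives a left eigenvector $p\in\mathcal C$ with a positive eigenvalue. The numbers $p^\top v_i$ are nonnegative and sum to zero. Hence they all vanish, which is a contradiction.

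Thus $\mathcal C=\{0\}$. Choose $y_i$ with $u(y_i)=v_i$, and let $Q$ consist of $0$ and the orbits of the $y_i$. It has at most $N(D)$ points per ring, and adding orbits gives any larger number. The last claim of the corollary follows from parts 1 and 3 of Theorem 3. ∎
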